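\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,a4wide,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\cD}{\overline{\mathbb D}}
\newcommand{\E}{\mathcal E}
\newcommand{\Pol}{\mathcal P}
\newcommand{\St}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{re}
\DeclareMathOperator{\im}{im}

\title{Hyperstability of Matrix Polynomials under Transposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the transpose of a hyperstable matrix polynomial is hyperstable. This is true, for every set, in degree $d\le2$, and false for the unit disc in every degree $d\ge3$ and size $n\ge2$. For fixed $n\ge2$ and $d\to\infty$, the largest concentric disc on which hyperstability always survives has radius
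$$
\frac{\log d-\frac12\log\log d+O_n(1)}{2d}.
$$
If $n\ge2$ varies with $d$, the leading term stays the same if and only if $n=d^{o(1)}$. The infimum of the radius over all sizes is of order $1/d$.
\end{abstract}

\maketitle

{\footnotesize
\noindent\textbf{Keywords}: matrix polynomial, hyperstability, transposition, zero-free function, polarization operator.

\noindent\textbf{MSC2020}: 15A22, 15A18, 30C15, 30D45.\par}

\section{Introduction}

Let $P(\lambda)=\sum_{j=0}^d\lambda^jA_j$ with $A_j\in\C^{n,n}$, and let $D\subseteq\C$ be nonempty. Szyma\'nski and Wojtylak \cite{SW} call $P$ \emph{hyperstable with respect to $D$} if
\begin{equation}\label{right}
\text{for every } x\ne0 \text{ there is } y \text{ such that } y^*P(\lambda)x \text{ has no zeros in } D.
\end{equation}
This holds when the numerical range of $P$ avoids $D$, and it implies that the eigenvalues avoid $D$. Neither of these two conditions distinguishes rows from columns. Condition \eqref{right} does, and one could equally well have required that
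\begin{equation}\label{left}
\text{for every } y\ne0 \text{ there is } x \text{ such that } y^*P(\lambda)x \text{ has no zeros in } D.
\end{equation}
Condition \eqref{left} is hyperstability of the transpose $P^\top$. Are the two conditions equivalent? If not, how much of \eqref{left} follows from \eqref{right}?

The closest earlier result is \cite[Theorem 3.6]{SW}. It identifies hyperstability with the absence of eigenvalues in $D$ for pencils, and more generally for polynomials that can be triangularised by constant invertible factors. For these classes \eqref{right} and \eqref{left} therefore agree. Hyperstability was studied further in connection with the Sz\'asz inequality \cite{PSW} and over the quaternions \cite{BHJ}. We know of no earlier comparison of \eqref{right} and \eqref{left}.

The conditions turn out to be equivalent for quadratic polynomials and arbitrary $D$, but not for $2\times2$ cubic polynomials and the open unit disc $\D$, see Theorem~\ref{low}. To measure the failure, let $\tau(n,d)$ be the largest $r$ such that \eqref{right} for $\D$ implies \eqref{left} for $r\D$, for all $n\times n$ polynomials of degree at most $d$. Our main result, Theorem~\ref{main}, is that for each fixed $n\ge2$
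\begin{equation}\label{asym}
\tau(n,d)=\frac{\log d-\frac12\log\log d+O_n(1)}{2d},\qquad d\to\infty .
\end{equation}
Up to the error term, one explicit $2\times2$ polynomial (Example~\ref{basic}) is extremal for every fixed size. For the lower bound we use a theorem of H.~Cartan on sums of zero-free functions. It shows that the normalised stable linear combinations of the entries of $P$ fall into at most $n^2$ small clusters. Assuming that \eqref{left} fails, we then construct a linear functional that annihilates a nontrivial combination of the rows of $P$ and vanishes nowhere on the clusters. This contradicts \eqref{right}.

We also determine how fast $n$ may grow before the leading term in \eqref{asym} changes. For $n=n(d)\ge2$ one has $\tau(n,d)\sim(\log d)/(2d)$ if and only if $\log n=o(\log d)$, see Corollary~\ref{threshold}. When $n$ is sufficiently large in terms of $d$, the logarithm disappears and $\tau(n,d)$ is of order $1/d$ (Theorem~\ref{huge}). The examples behind these two results are built with the polarization operator, which was applied to matrix polynomials in \cite[Section 6]{SW}.

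Section~\ref{sPrel} fixes notation and states three classical theorems. Section~\ref{sLow} contains the duality lemma and the low degrees. The lower bounds involving $\log d$ are proved in Section~\ref{sLower}, and the proof of \eqref{asym} is completed in Section~\ref{sSharp}. Section~\ref{sLarge} treats large sizes.

\section{Preliminaries}\label{sPrel}

We write $\Pol_d$ for the space of scalar polynomials of degree at most $d$. A scalar polynomial is \emph{stable with respect to $D$} if it has no zeros in $D$. When no set is named, stability and hyperstability refer to $\D$. For a vector or matrix polynomial $G$, let $\E(G)$ be the complex linear span of its entries. Then \eqref{right} says that, for each $x\ne0$, the space $\E(Px)$ contains a polynomial stable with respect to $D$.

\begin{definition}
For $n,d\ge1$, the \emph{transposition radius} $\tau(n,d)$ is the supremum of all $r>0$ such that the transpose of every hyperstable $n\times n$ matrix polynomial of degree at most $d$ is hyperstable with respect to $r\D$.
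\end{definition}

Such $r$ exist, see Theorem~\ref{huge}. The supremum is attained, by Hurwitz's theorem and compactness of the unit sphere of $\E(P^\top y)$. The polynomial $(1-\lambda)I_n$ shows that $\tau(n,d)\le1$. Clearly $\tau$ is nonincreasing in $d$. It is also nonincreasing in $n$, because $P$ and $P\oplus1$ are hyperstable with respect to the same sets.

\begin{remark}
Let $\psi(\lambda)=(a\lambda+b)/(c\lambda+c')$ map $\D$ onto a disc or half-plane $D$. The substitution $P\mapsto(c\lambda+c')^dP(\psi(\lambda))$ is a bijection of the matrix polynomials of degree at most $d$, and it commutes with transposition. Hence our results carry over from the pair $\D$, $r\D$ to the pair $D$, $\psi(r\D)$.
\end{remark}

Let $\St_d$ be the set of stable $p\in\Pol_d$ with $p(0)=1$. Each $p\in\St_d$ equals $\prod_{i=1}^d(1+w_i\lambda)$ with $|w_i|\le1$, so that
\begin{equation}\label{logp}
\log p(\lambda)=\sum_{l\ge1}a_l\lambda^l\quad(\lambda\in\D),\qquad |a_l|\le d/l .
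\end{equation}

We shall use three results from function theory. The first is a part of Cartan's theorem \cite[pp.~312--318]{Car}. Modern statements and refinements can be found in \cite[Theorem 1.9]{Yam} and \cite[Section 1]{EXZ}.

\begin{theorem}[Cartan]\label{cartan}
Fix $m\ge2$ and consider a sequence of $m$-tuples $(f_1,\dots,f_m)$ of zero-free holomorphic functions on $\D$ with $f_1+\dots+f_m=0$. There are a set $I\subseteq\{1,\dots,m\}$, an index $i\in I$ and a subsequence along which the quotients $f_j/f_i$, $j\in I$, are locally uniformly bounded and $\sum_{j\in I}f_j/f_i\to0$ locally uniformly in $\D$.
\end{theorem}

The second is Nazarov's version of the Tur\'an lemma \cite{Naz}.

\begin{theorem}[Nazarov]\label{nazarov}
There is an absolute constant $A\ge1$ with the following property. If $q$ is a trigonometric polynomial with at most $\nu$ terms and $\Omega$ is a subset of the circle of normalised measure $|\Omega|>0$, then the sum of the moduli of the coefficients of $q$ is at most $(A/|\Omega|)^{\nu-1}\sup_\Omega|q|$.
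\end{theorem}

The third is a special case of the sharp form of Landau's theorem \cite{Hem}.

\begin{theorem}[Landau, Hempel]\label{landau}
If $g$ is holomorphic in $\D$, omits the values $0$ and $1$, and $g(0)=-1$, then $|g'(0)|\le\Gamma(1/4)^4/(2\pi^2)<8.8$.
\end{theorem}

\section{Transposition of matrix polynomials of low degree}\label{sLow}

All our positive results pass from columns to rows by means of the following lemma.

\begin{lemma}\label{dual}
Let $P$ be hyperstable with respect to $D$ and let $y\ne0$. If a linear functional $\varphi$ on $\E(P)$ vanishes on $\E(P^\top y)$, then it vanishes at some element of $\E(P)$ that is stable with respect to $D$.
\end{lemma}

\begin{proof}
Applying $\varphi$ entrywise gives a square matrix $\varphi(P)$ with $\varphi(P)^\top y=0$. Hence $\varphi(P)x=0$ for some $x\ne0$. Thus $\varphi$ vanishes on $\E(Px)$, which contains a polynomial stable with respect to $D$.
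\end{proof}

The next example is responsible for the negative results in fixed size.

\begin{example}\label{basic}
For $d\ge2$ put $p_\pm(\lambda)=(1\pm\lambda)^{d-1}$ and
$$
P_d(\lambda)=\begin{bmatrix}p_+(\lambda)&\lambda p_+(\lambda)\\ \lambda p_-(\lambda)&p_-(\lambda)\end{bmatrix}.
$$
For $x\ne0$ the entries of $P_dx$ are $(x_1+\lambda x_2)p_+$ and $(\lambda x_1+x_2)p_-$. The first is stable if $|x_1|\ge|x_2|$, and the second is stable otherwise. Hence $P_d$ is hyperstable. For $y=[1\ \,t]^\top$, the space $\E(P_d^\top y)$ consists of the polynomials
\begin{equation}\label{pencil}
f(\lambda)=(a+b\lambda)p_+(\lambda)+t(b+a\lambda)p_-(\lambda),\qquad a,b\in\C .
\end{equation}
\end{example}

\begin{theorem}\label{low}
The following statements hold.
\begin{enumerate}[\rm(i)]
\item Let $D\subseteq\C$ be nonempty. If a matrix polynomial of degree at most two is hyperstable with respect to $D$, then so is its transpose.
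\item One has $\tau(n,d)=1$ if and only if $n=1$ or $d\le2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $y\ne0$ and that no element of $W=\E(P^\top y)$ is stable with respect to $D$. If $\dim W\le1$, the elements of $W$ have a common zero in $D$, and evaluation at that point contradicts Lemma~\ref{dual}. Let $\dim W\ge2$. Since $W\ne\E(P)$ and $\dim\E(P)\le3$, the space $W$ is the kernel of a functional on $\E(P)$. This again contradicts Lemma~\ref{dual}.

(ii) The case $n=1$ is trivial, and $d\le2$ is covered by (i). By monotonicity it remains to show that $P_3^\top$ is not hyperstable. Take $d=3$ and $t=\ii$ in \eqref{pencil}, and substitute $\lambda=(s-1)/(s+1)$, which maps $\re s>0$ onto $\D$. Then $f=4(s+1)^{-3}g(s)$, where
$$
g(s)=\alpha s(s^2+\ii)+\beta(s^2-\ii),\qquad \alpha=a+b,\quad\beta=a-b .
$$
If $\alpha=0$, then $g(e^{\ii\pi/4})=0$. Otherwise normalise $\alpha=1$ and suppose that all zeros of $g$ lie in $\re s\le0$. They are not all on the imaginary axis, since the coefficient of $s$ is not real. Therefore $|g(s)|>|g(-\bar s)|$ whenever $\re s>0$. At $s=e^{\ii\pi/4}$ this reads $2>2|\beta|$, and at $s=e^{-\ii\pi/4}$ it reads $2|\beta|>2$. This contradiction shows that every $f$ has a zero in $\D$.
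\end{proof}

\section{Hyperstability of the transpose via Cartan's theorem}\label{sLower}

In this section $n\ge2$ and $d\ge3$. We call $p,q\in\St_d$ \emph{$M$-close} if
$$
\Bigl|\frac{p'(\lambda)}{p(\lambda)}-\frac{q'(\lambda)}{q(\lambda)}\Bigr|\le M\qquad\text{for }|\lambda|\le\frac{\log d}{d}.
$$
A number $M\ge1$ is \emph{admissible for $(n,d)$} if every linearly dependent set of $n^2+1$ elements of $\St_d$ contains two distinct $M$-close elements. Although $p'/p$ may be of size $d$, much smaller numbers are admissible.

\begin{lemma}\label{close}
The following statements hold.
\begin{enumerate}[\rm(i)]
\item For each $n$ there is a number $M_n$ that is admissible for $(n,d)$ for all $d$.
\item There is an absolute constant $C$ such that $\exp(C\sqrt{\log n\log d})$ is admissible for $(n,d)$ whenever $n\le d$.
\end{enumerate}
\end{lemma}

\begin{proof}
After zero terms are dropped, a linear dependence takes the form
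\begin{equation}\label{rel}
f_1+\dots+f_m=0,\qquad f_i=c_ip_i,\quad c_i\ne0,\quad p_i\in\St_d,\quad 2\le m\le n^2+1 .
\end{equation}

(i) Suppose there is no such $M_n$. Since $(\log d)/d<1/2$, there is then a sequence of relations \eqref{rel}, with $m$ fixed and $d$ allowed to vary, along which
$$
\min_{i\ne j}\ \max_{|\lambda|\le1/2}\Bigl|\frac{f_i'}{f_i}-\frac{f_j'}{f_j}\Bigr|\to\infty .
$$
Take $I$ and $i$ from Theorem~\ref{cartan}. By Montel's theorem we may assume that the quotients $f_j/f_i$, $j\in I$, converge locally uniformly. Their limits add up to zero, so for some $j\ne i$ the limit is not identically zero. By Hurwitz's theorem this limit is zero-free. The logarithmic derivative of $f_j/f_i$ therefore stays bounded on $|\lambda|\le1/2$, a contradiction.

(ii) Put $L=\sqrt{\log n\log d}$, $\rho=e^{-L}$ and $k=\lceil(\log d)/L\rceil$. As $\log n\le L\le\log d$, we have $\rho\le1/2$, $d\rho^k\le1$ and $k\log n\le2L$.

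We use an observation familiar from potential-theoretic proofs of Picard type theorems (cf.\ \cite{Ere}): at each point, the two largest moduli in \eqref{rel} differ by a factor of at most $m$. Hence, for some $i\ne j$, the function $H=\log|f_i/f_j|$ satisfies $|H|\le\log m$ on a subset $\Omega$ of the circle $|\lambda|=\rho$ of normalised measure at least $m^{-2}$. By \eqref{logp}, $H=\re\sum_{l\ge0}b_l\lambda^l$ with $|b_l|\le2d/l$ for $l\ge1$. On the circle, the terms with $l>k$ contribute at most $d\rho^{k+1}/(1-\rho)\le1$. The other terms form a trigonometric polynomial of degree at most $k$, bounded on $\Omega$ by $1+\log m\le m$. Theorem~\ref{nazarov} gives
$$
|b_1|\le\rho^{-1}m(Am^2)^{2k}\le e^{C'L}
$$
with an absolute constant $C'$. Finally, for $|\lambda|\le(\log d)/d$,
$$
\Bigl|\frac{p_i'}{p_i}-\frac{p_j'}{p_j}\Bigr|\le|b_1|+\frac{2d|\lambda|}{1-|\lambda|}\le e^{C'L}+4\log d\le e^{CL}.\qedhere
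$$
\end{proof}

The next proposition is the main step of the paper.

\begin{proposition}\label{sep}
If $M$ is admissible for $(n,d)$, then
$$
2d\,\tau(n,d)\ge\log d-\tfrac12\log\log d-\log(40n^3M).
$$
\end{proposition}

\begin{proof}
Denote the right-hand side by $2dr$. We may assume $r>0$. Then $r\le(\log d)/d<1/2$, $dr^2\le1$ and
\begin{equation}\label{small}
M\sqrt{r/d}\;e^{2dr}\le\frac1{40n^3}.
\end{equation}
Since $\sqrt{dr}\le e^{2dr}$, this also gives $2Mr\le1$. Let $K=r\cD$ and let $\|\cdot\|$ be the maximum norm on $K$. By \eqref{logp}, every $p\in\St_d$ satisfies
\begin{equation}\label{expo}
|p'(0)|\le d,\qquad |\log p(\lambda)-p'(0)\lambda|\le dr^2\le1\quad(\lambda\in K).
\end{equation}

Let $P$ be hyperstable, of size $n$ and degree at most $d$, and put $\St=\St_d\cap\E(P)$. Suppose that for some $y\ne0$ every element of $W=\E(P^\top y)$ has a zero in $K$. We construct a functional on $\E(P)$ that vanishes on $W$ and at no element of $\St$. This contradicts Lemma~\ref{dual} and proves that $\tau(n,d)\ge r$.

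\emph{Step 1: clusters.} Since $\dim\E(P)\le n^2$, a subset of $\St$ with no two $M$-close elements has at most $n^2$ members. Let $\{p_1,\dots,p_N\}$ be a maximal such subset. Then $N\le n^2$, and each $p\in\St$ is $M$-close to some $p_j$.

\emph{Step 2: the functional.} Each $f\in W$ vanishes somewhere in $K$, so $\|(p_j-f)/p_j\|\ge1$. The Hahn--Banach theorem, applied in the norm $f\mapsto\|f/p_j\|$, gives a functional $\varphi_j$ on $\E(P)$ with
$$
\varphi_j|_W=0,\qquad\varphi_j(p_j)=1,\qquad|\varphi_j(f)|\le\|f/p_j\|\le e^{1+dr}\|f\|.
$$
The last inequality comes from \eqref{expo}. Let $\varphi=\sum_jc_j\varphi_j$, with the $c_j$ independent and uniformly distributed in $\D$. The number $\varphi(p_j)$ is the sum of $c_j$ and a variable independent of $c_j$. So $|\varphi(p_j)|<1/(2n)$ has probability at most $1/(4n^2)$. As $N\le n^2$, we can fix the $c_j$ so that
\begin{equation}\label{phi}
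\varphi|_W=0,\qquad|\varphi(p_j)|\ge\frac1{2n}\quad(j=1,\dots,N),\qquad|\varphi(f)|\le n^2e^{1+dr}\|f\| .
\end{equation}

\emph{Step 3: the size of a cluster.} Let $p\in\St$ be $M$-close to $p_j$. We rescale $p$ to agree with $p_j$ at a point where $p_j$ is large, rather than at the origin. This choice produces the coefficient $\frac12$ in \eqref{asym}.

Put $a=p_j'(0)$ and choose $\mu$ with $|\mu|=r$ and $a\mu\ge0$. For $\lambda\in K$ let $t=r-\re(\lambda\bar\mu)/r\in[0,2r]$. Then
$$
|\lambda-\mu|^2\le2rt,\qquad\re(a\lambda)=|a|(r-t)\le|a|(r-t/2)\le d(r-t/2).
$$
Using \eqref{expo} and $\max_{t\ge0}\sqrt t\,e^{-dt/2}=(ed)^{-1/2}$, we obtain
\begin{equation}\label{peak}
|\lambda-\mu|\,|p_j(\lambda)|\le\sqrt{2rt}\;e^{1+dr-dt/2}\le3\sqrt{r/d}\;e^{dr}.
\end{equation}
The function $g=p/p_j$ satisfies $|g'/g|\le M$ on $K$. Since $M|\lambda-\mu|\le2Mr\le1$, it follows that $|g(\lambda)/g(\mu)-1|\le2M|\lambda-\mu|$. Together with \eqref{peak} this yields
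$$
\|p/g(\mu)-p_j\|\le6M\sqrt{r/d}\;e^{dr}.
$$
By \eqref{phi} and \eqref{small},
$$
\Bigl|\frac{\varphi(p)}{g(\mu)}-\varphi(p_j)\Bigr|\le6e\,n^2M\sqrt{r/d}\;e^{2dr}\le\frac{6e}{40n}<\frac1{2n}\le|\varphi(p_j)| .
$$
Hence $\varphi(p)\ne0$, as required.
\end{proof}

\begin{corollary}\label{lower}
There are constants $C_n$, depending only on $n$, and an absolute constant $C$ such that for all $n\ge2$ and $d\ge3$
\begin{align}
2d\,\tau(n,d)&\ge\log d-\tfrac12\log\log d-C_n,\label{lowfix}\\
2d\,\tau(n,d)&\ge\log d-C\sqrt{\log n\log d}.\label{lowuni}
\end{align}
\end{corollary}

\begin{proof}
Combine Lemma~\ref{close} with Proposition~\ref{sep}. For \eqref{lowuni}, note that $\log n$ and $\log\log d$ are $O(\sqrt{\log n\log d})$ when $n\le d$. When $n>d$, the inequality is trivial for $C\ge1$.
\end{proof}

\section{The transposition radius for matrix polynomials of fixed size}\label{sSharp}

To show that \eqref{lowfix} is sharp, we need a small zero of every polynomial \eqref{pencil}. The following lemma provides it, and will be used again in Section~\ref{sLarge}.

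\begin{lemma}\label{zero}
Let $m$ be a positive integer, $X\ge1$ and $Y\in\mathbb R$. Assume that the rectangle
$$
\Pi=\{\zeta:|\re\zeta|\le X,\ Y\le\im\zeta\le Y+20\}
$$
lies in the disc $|\zeta|\le\sqrt m$. Let $R$ be a rational function with at most three zeros and poles in $\C$ altogether, counted with multiplicity, such that $\bigl|\log|R|\bigr|\le X-1$ on $\Pi$. Then the equation
$$
\Bigl(\frac{1+\lambda}{1-\lambda}\Bigr)^m=R(\zeta),\qquad\lambda=\frac{\zeta}{2m},
$$
has a solution $\zeta\in\Pi$.
\end{lemma}

\begin{proof}
The zeros and poles of $R$ lie outside the convex set $\Pi$, so each contributes at most $\pi$ to the oscillation of $\arg R$ on $\Pi$. Hence there is a continuous branch of $\log R$ on $\Pi$ with imaginary part in $[Y+1,Y+1+5\pi]\subseteq[Y+1,Y+19]$. Moreover,
\begin{equation}\label{eps}
m\log\frac{1+\lambda}{1-\lambda}=\zeta+\varepsilon(\zeta),\qquad|\varepsilon(\zeta)|\le m|\lambda|^3\le1\quad\text{for }|\zeta|\le\sqrt m .
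\end{equation}
Thus $\zeta\mapsto\log R(\zeta)-\varepsilon(\zeta)$ maps $\Pi$ continuously into itself. By Brouwer's theorem it has a fixed point, which solves the equation.
\end{proof}

\begin{theorem}\label{main}
There are constants $C_n$, depending only on $n$, and an absolute constant $C$ such that for all $n\ge2$ and $d\ge3$
$$
\frac{\log d-\frac12\log\log d-C_n}{2d}\le\tau(n,d)\le\frac{\log d-\frac12\log\log d+C}{2d}.
$$
\end{theorem}

\begin{proof}
The lower bound is \eqref{lowfix}. For the upper bound we may assume that $n=2$ and that $d$ is large. Put $m=d-1$ and let $f\ne0$ be as in \eqref{pencil} with $t=1$.

If $|b|\le|a|$, consider the equation $f(\lambda)=0$ and put $c=b/a$. Otherwise consider $f(-\lambda)=0$ and put $c=-a/b$. In both cases the equation reads, for $\lambda\in\D$,
$$
\Bigl(\frac{1+\lambda}{1-\lambda}\Bigr)^m=\pm\frac{c+\lambda}{1+c\lambda},\qquad|c|\le1 .
$$
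By complex conjugation we may assume that $\im c\ge0$. Let $R(\zeta)$ be the right-hand side at $\lambda=\zeta/(2m)$, and let
$$
Y=\sqrt{\log d},\qquad X=1+\log(4m/Y).
$$
For large $d$ the rectangle $\Pi$ lies in $|\zeta|\le\sqrt m$, so $|\lambda|\le1/2$ on $\Pi$. There we have $Y/(2m)\le|c+\lambda|\le3/2$ and $1/2\le|1+c\lambda|\le2$. Hence $Y/(4m)\le|R|\le3\le4m/Y$, and Lemma~\ref{zero} gives a solution with
$$
|\zeta|\le X+\frac{(Y+20)^2}{2X}=\log d-\tfrac12\log\log d+O(1).
$$
Since $2d|\lambda|=|\zeta|\,d/(d-1)$, the same bound holds for $2d|\lambda|$, uniformly in $a$ and $b$. So every element of $\E(P_d^\top[1\ \,1]^\top)$ has a zero in a disc of the asserted radius.
\end{proof}

\section{The polarization operator and matrix polynomials of large size}\label{sLarge}

We now construct polynomials of large size whose transposes behave worse than $P_d^\top$. Let $s_0=1,s_1,\dots,s_k$ be the elementary symmetric polynomials in $z=(z_1,\dots,z_k)$. The polarization operator $T_k$ is the linear map on $\Pol_k$ given by
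$$
T_k\lambda^j=\binom kj^{-1}s_j(z).
$$
As in \cite{SW}, it acts entrywise on matrix polynomials. Part (i) of the next lemma is the familiar elementary converse of Grace's apolarity theorem. Part (ii) makes it applicable after a small perturbation.

\begin{lemma}\label{generic}
Let $k\ge1$.
\begin{enumerate}[\rm(i)]
\item If a subspace $W\subseteq\Pol_k$ of codimension at most one contains no stable polynomial, then there is $z\in\D^k$ such that $(T_kf)(z)=0$ for all $f\in W$.
\item Let $2(\ell-k+1)\ge n$. In the space of $\ell\times n$ matrix polynomials of degree at most $k$, there is a dense set of $G$ such that $\E(Gx)$ has codimension at most one in $\Pol_k$ for every $x\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $1\notin W$, we have $W=\ker\varphi$ for a functional with $\varphi(1)=1$. The polynomial $(1+w\lambda)^k$ is stable for $|w|\le1$. Hence
$$
w\mapsto\varphi\bigl((1+w\lambda)^k\bigr)=\sum_{j=0}^k\binom kj\varphi(\lambda^j)w^j
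$$
has no zeros in $\cD$, and so it equals $\prod_{i=1}^k(1+z_iw)$ for some $z\in\D^k$. Comparing coefficients gives $\varphi(f)=(T_kf)(z)$.

(ii) Fix $x\ne0$. The $\ell\times(k+1)$ coefficient matrix of $Gx$ has rank $\dim\E(Gx)$, and it depends linearly and surjectively on $G$. The matrices of this shape and of rank at most $k-1$ form an algebraic set of codimension $2(\ell-k+1)\ge n$. The lines $\C x$ form a projective space of dimension $n-1$. Thus the pairs $(G,\C x)$ with $\dim\E(Gx)\le k-1$ form an algebraic set of smaller dimension than the space of all $G$. Its projection to that space is nowhere dense.
\end{proof}

\begin{theorem}\label{medium}
There is an absolute constant $C$ such that for $2\le n\le\sqrt d$
$$
2d\,\tau(n,d)\le\log d-\tfrac14\log n+C\log\log d .
$$
\end{theorem}

\begin{proof}
We may assume that $d$ is large and, by Theorem~\ref{main}, that $n\ge10$. Put $k=\lfloor n/2\rfloor-3\ge2$, $\gamma=k^{1/4}/2$ and $\kappa=1-1/k$. Define
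$$
U_1=\begin{bmatrix}1&\gamma\lambda&\kappa\lambda^2&0&0\\0&0&1&\lambda&-1\end{bmatrix}\oplus I_{n-5},\qquad
U_2=\begin{bmatrix}\gamma\lambda&1&0&0&0&0&\cdots&0\\0&0&-\gamma^2\lambda&1&0&0&\cdots&0\\0&\gamma^3\lambda&0&0&1&0&\cdots&0\end{bmatrix},
$$
of sizes $(n-3)\times n$ and $3\times n$. We claim that for $z\in\cD^k$ and $b\in\cD$ the square system
\begin{equation}\label{system}
(T_kU_1)(z)\,x=0,\qquad U_2(b)\,x=0
\end{equation}
has only the zero solution. Clearly $x_j=0$ for $j>5$. Write $t=\gamma^2b$. The second equation gives $x_2=-\gamma bx_1$, $x_4=tx_3$ and $x_5=t^2x_1$. Since $T_k\lambda=s_1/k$ and $T_k(\kappa\lambda^2)=2s_2/k^2$, the first equation becomes
$$
\Bigl(1-\frac{ts_1}k\Bigr)x_1+\frac{2s_2}{k^2}x_3=0,\qquad-t^2x_1+\Bigl(1+\frac{ts_1}k\Bigr)x_3=0 .
$$
The determinant is $1-t^2k^{-2}\sum_iz_i^2$. It is nonzero because $|t|^2\le k/16$, and the claim follows.

By compactness, the claim survives small perturbations of $U_1$ of degree at most $k$. Apply Lemma~\ref{generic}(ii) to the $\ell=n-4$ rows of $U_1$ other than the first, which is possible since $2(n-3-k)\ge n$. Keeping the first row, we may thus assume that $\E(U_1x)$ has codimension at most one in $\Pol_k$ for all $x\ne0$. Now put $m=d-k$, $q_\pm=(1\pm\lambda)^m$ and
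$$
P=\begin{bmatrix}q_+U_1\\q_-U_2\end{bmatrix}.
$$
This polynomial has degree at most $d$, and it is hyperstable. Otherwise there is $x\ne0$ such that neither $\E(U_1x)$ nor $\E(U_2x)$ contains a stable polynomial. Lemma~\ref{generic}(i) then gives $z\in\D^k$ with $(T_kU_1)(z)x=0$. The space $\E(U_2x)\subseteq\Pol_1$ does not contain $1$, so it has dimension at most one, and its elements have a common zero $b\in\D$. Thus $x$ solves \eqref{system}, a contradiction.

Let $y=e_1+e_{n-2}$. Then $\E(P^\top y)$ is spanned by $q_++\gamma\lambda q_-$, $\gamma\lambda q_++q_-$ and $\lambda^2q_+$. Put $\zeta=2m\lambda$ and $\delta=\gamma/(2m)\le1$. Up to a constant factor, a nonzero element of this space is
$$
f=u(\zeta)q_++v(\zeta)q_-,\qquad u=c_1+\delta c_2\zeta+c_3\zeta^2,\quad v=c_2+\delta c_1\zeta,\quad\max_j|c_j|=1 .
$$
We show that $f$ has a zero with
\begin{equation}\label{goal}
|\zeta|\le\log(1/\delta)+O(\log\log d).
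\end{equation}
Suppose first that $|c_1|,|c_2|<1/20$, so that $|c_3|=1$. On $|\zeta|=1$ we have $|q_-/q_+|\le e^2$ by \eqref{eps}, and hence $|f/q_+-c_3\zeta^2|\le(1+e^2)/10<1$. Rouch\'e's theorem gives a zero with $|\zeta|<1$.

In the remaining case, for each of $u$ and $v$ the largest modulus of a coefficient lies in $[\delta/20,1]$. The product $uv$ has at most three zeros. So for some $Y\in\{0,25,50,75\}$ the strip $Y\le\im\zeta\le Y+20$ is at distance at least $1$ from all of them. If $\xi$ is such a zero and $\zeta$ lies in the strip, then
$$
\frac1{2+|\zeta|}\le\frac{|\zeta-\xi|}{1+|\xi|}\le1+|\zeta| .
$$
For a polynomial $c\prod_\xi(\zeta-\xi)$ of degree at most two, the largest modulus of a coefficient is comparable to $|c|\prod_\xi(1+|\xi|)$, with absolute constants. Therefore, on the part of the strip where $|\zeta|\le3\log d$,
$$
\bigl|\log|v/u|\bigr|\le\log(1/\delta)+C'\log\log d=:X-1
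$$
with an absolute constant $C'$. For large $d$ we have $X+95\le3\log d\le\sqrt m$. Lemma~\ref{zero} with $R=-v/u$ now gives \eqref{goal}.

Finally, $\log(1/\delta)=\log d-\frac14\log n+O(1)$ and $2d|\lambda|=(1+O(d^{-1/2}))|\zeta|$. The theorem follows.
\end{proof}

\begin{corollary}\label{threshold}
Let $n=n(d)\ge2$. Then $\tau(n,d)\sim(\log d)/(2d)$ as $d\to\infty$ if and only if $\log n=o(\log d)$.
\end{corollary}

\begin{proof}
If $\log n=o(\log d)$, use \eqref{lowuni} and the upper bound in Theorem~\ref{main}. Otherwise there is $\alpha\in(0,1/2]$ such that $n\ge d^\alpha$ for infinitely many $d$. Along these $d$, monotonicity and Theorem~\ref{medium} give
$$
2d\,\tau(n,d)\le2d\,\tau(\lfloor d^\alpha\rfloor,d)\le(1-\alpha/4+o(1))\log d.\qedhere
$$
\end{proof}

With no restriction on the size, an elementary lower bound is of the correct order.

\begin{theorem}\label{huge}
One has $\tau(n,d)\ge\sin\frac\pi{2d}$ for all $n,d\ge1$. For each $d$ there is $n_0$ such that $\tau(n,d)\le40/d$ for all $n\ge n_0$.
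\end{theorem}

\begin{proof}
Let $0<r<\sin\frac\pi{2d}$ and $K=r\cD$. Every $p\in\St_d$ satisfies $|\arg p|\le d\arcsin r<\pi/2$ on $K$. Let $P$ be hyperstable of degree at most $d$, and suppose that for some $y\ne0$ each element of $W=\E(P^\top y)$ has a zero in $K$. The Hahn--Banach theorem gives a functional $\varphi$ on $C(K)$ with $\varphi|_W=0$ and $\varphi(1)=\|\varphi\|=1$. Such a functional is a probability measure, so $\re\varphi(p)>0$ for all $p\in\St_d$. This contradicts Lemma~\ref{dual} and proves the first claim.

For the second claim we may assume $d\ge2$. Put $\gamma=2d/9$, and let $V\subseteq\Pol_d$ be spanned by $1+\gamma\lambda$ and the monomials $\lambda^{2j}$ with $1\le j\le d/2$. We prove two properties of $V$ and then build a hyperstable polynomial with a row in $V$.

\emph{Step 1: no element of $V$ is stable with respect to $(40/d)\D$.} Let $f\in V$ have no zeros in $r\D$, and normalise $f(0)=1$. The function
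$$
f(-\lambda)/f(\lambda)=1-2\gamma\lambda/f(\lambda)
$$
is zero-free in $r\D$ and equals $1$ only at the origin. Its square root $g$ with $g(0)=-1$ therefore omits $0$ and $1$, and $|g'(0)|=\gamma$. Theorem~\ref{landau} gives $\gamma r<8.8$, so $r<40/d$.

\emph{Step 2: the polynomials $T_df$, $f\in V$, have no common zero in $\cD^d$.} At a common zero $z$ we would have $s_1(z)=-9/2$ and $s_{2j}(z)=0$ for $1\le j\le d/2$. The polynomial $F(w)=\prod_i(1+z_iw)$ is then zero-free in $\D$ and satisfies $F(w)+F(-w)=2$. So $g(w)=-F(-w)/F(w)$ omits $0$ and $1$ in $\D$, while $g(0)=-1$ and $|g'(0)|=9$. This contradicts Theorem~\ref{landau}.

\emph{Step 3: the matrix polynomial.} Let $(f_i)$ be a basis of $V$. The maximal ideal space of the polydisc algebra is $\cD^d$. By Step 2, there are $g_i$ in this algebra with $\sum_ig_iT_df_i=1$. Approximate the $g_i$ by polynomials and then average over all permutations of the variables. This gives symmetric polynomials $h_i$ such that $\Delta=\sum_ih_iT_df_i$ satisfies $|\Delta-1|<1$ on $\cD^d$. Expanding the $h_i$ in elementary symmetric polynomials, we write
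$$
\Delta=\sum_{t=1}^N(T_dv_t)\,s_{j(t,1)}\cdots s_{j(t,l)},\qquad v_t\in V.
$$
By inserting factors $s_0=1$, we have arranged that all products have the same length $l\ge2d$.

We turn this sum into a determinant by the standard linearisation (cf.\ \cite{Val}). Let $B_t$ be the upper bidiagonal matrix polynomial of size $l+1$ with ones on the diagonal and with superdiagonal entries $-\binom dj\lambda^j$, where $j=j(t,1),\dots,j(t,l)$. The upper right entry of $(T_dB_t)^{-1}$ is $s_{j(t,1)}\cdots s_{j(t,l)}$. Put
$$
P_0=\begin{bmatrix}0&v_1e_1^\top&\cdots&v_Ne_1^\top\\e_{l+1}&B_1&&\\\vdots&&\ddots&\\e_{l+1}&&&B_N\end{bmatrix}.
$$
Its size $n_0$ is at least $2d$, and the Schur complement formula gives $\det T_dP_0=-\Delta\ne0$ on $\cD^d$.

Apply Lemma~\ref{generic}(ii), with $k=d$ and $\ell=n_0-1$, to all rows but the first. We obtain a polynomial $P$ of degree at most $d$, with the same first row, such that $T_dP$ is invertible on $\cD^d$ and every $\E(Px)$, $x\ne0$, has codimension at most one in $\Pol_d$. By Lemma~\ref{generic}(i), $P$ is hyperstable. On the other hand $\E(P^\top e_1)\subseteq V$, so Step 1 gives $\tau(n_0,d)\le40/d$. Monotonicity in $n$ completes the proof.
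\end{proof}

\begin{remark}
The proof gives no estimate for $n_0$. By \eqref{lowuni}, any valid choice satisfies $n_0\ge d^{\,c}$ for large $d$, with an absolute constant $c>0$. We do not know whether a polynomial in $d$ suffices.
\end{remark}

\end{document}
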